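\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{BalSweep: Side-Lobe Coverage Without Blind Spots in Far-Field Holographic Metasurface Transceivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A far-field beam of a Holographic Metasurface Transceiver (HMT) is steered by two phase-shifting parameters. If the aperture has an area of $K$ square wavelengths, covering all directions with main lobes takes on the order of $K$ beams. We ask what gain a codebook of only $n\le K$ such beams can guarantee in \emph{every} direction through its side lobes. Lattice codebooks guarantee a normalized gain of order at most $(n/K)^2$. An area argument allows $(n/K)^2\ell^2$, where $\ell$ is a logarithm that counts the usable side-lobe scales, and this order is attained if any fixed fraction of the directions may be left out. We show that neither order is the answer. An explicit non-lattice codebook, \emph{Balanced Sweep (BalSweep)}, guarantees order $(n/K)^2\ell$, and so beats lattice codebooks by an unbounded factor. Conversely, no codebook guarantees more than order $(n/K)^2\ell^{2-\kappa}$, for a small absolute constant $\kappa>0$. These results improve both classical bounds for covering a square by translates of a hyperbolic cross. The exact power of $\ell$ remains open.
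\end{abstract}

\section{Introduction}
Millimeter wave and TeraHertz links rely on large apertures to overcome path loss. A large aperture produces narrow beams, so a base station that does not know where a user is must sweep many of them. The first requirement on a sweep is that it has no blind spot: wherever the user is, some beam must deliver a received signal strength (RSS) that can be told apart from noise.

Ghosh, Hanawal and Zlatanov \cite{holobeam} study an HMT whose elements are all driven by two phase-shifting parameters. Their algorithm, HoloBeam, discretizes these parameters on a grid of about $4K$ points, where $K$ is the aperture area in square wavelengths. They prove that the best grid point retains a fraction $(2/\pi)^4$ of the peak gain for every user location \cite[Prop.~1]{holobeam}. HoloBeam probes only a small part of the grid, and is guided by the power that reaches the user through the \emph{side lobes} of distant beams. This raises a question about the discretization itself. If only $n\ll K$ parameter pairs are kept, what gain can be guaranteed at every location, and where should the pairs be placed?

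The gain is a product of two squared sinc functions, so the region served by one beam is essentially a hyperbolic cross $\{|z_1z_2|\le\tau\}$. A cross is, up to constant factors, a union of about $\ell$ rectangles of equal area and different aspect ratios, where $\ell$ is the logarithm defined in \eqref{eq:ell}. Lattice codebooks cover as if only one of these rectangles were present. Random codebooks make use of all of them, but leave holes. The problem is to decide how much of the factor $\ell$ survives when no hole is allowed.

We obtain the following results.
\begin{itemize}
\item We construct a codebook, \emph{BalSweep}, from balanced binary words. Its worst-case gain is at least $c(n/K)^2\ell$, while that of a lattice codebook is at most $14(n/K)^2$.
\item We prove that every codebook has worst-case gain at most $C(n/K)^2\ell^{2-\kappa}$. Order $(n/K)^2\ell^2$ is attainable on $99\%$ of the directions, so the last one percent costs an unbounded factor.
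\item We deduce that the optimal covering radius of $n$ points in a square, for the product distance $|z_1z_2|$, lies between $c/(n\log^{1-\kappa/2}n)$ and $C/(n\sqrt{\log n})$. The classical bounds are $c/(n\log n)$ and $C/n$.
\end{itemize}
The constants are absolute, and the bounds hold for all aspect ratios of the aperture.

\section{Related Work}
The schemes in \cite{learningHMT,holobeam} learn the two phase-shifting parameters from RSS measurements and bound the probability of error. They do not optimize the coverage of a small codebook. Bozkurt et al.\ \cite{bozkurt} formulate the reduction of a steering codebook as a set cover problem in which each beam covers a neighbourhood of its peak. Ganji et al.\ \cite{ganji} point out that steering codebooks cover poorly when the number of beams is small. The usual remedy is to broaden the beams \cite{hur,raghavan,song}. Broadened beams give higher worst-case gains, but need excitations outside the two-parameter family of \cite{holobeam}. Our results concern that family.

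The covering problem behind our question is classical for lattices. Davenport \cite{davenport} showed that the inhomogeneous minimum of an indefinite binary quadratic form is at least a constant times the square root of its discriminant, and Cassels \cite{cassels} gave a simpler proof. In our terms, lattices cannot beat the covering radius $1/n$. That order is attained by any set that meets all axis-parallel rectangles of area $C/n$, such as the van der Corput--Hammersley set; see \cite{simmons}. Star bodies for which non-lattice arrangements are better than lattices have been constructed in \cite{stein,bambah}. For \emph{packing} with the product distance, lattices are optimal up to a constant; see \cite{broucke}. For covering by arbitrary point sets, we know of no earlier improvement on the order $1/n$ or on the area bound $1/(n\log n)$.

Our construction applies the balancing argument of Knuth \cite{knuth} to the Hammersley set and its mirror image. Our converse works with dyadic rectangles of equal area. Angel et al.\ \cite{angel} study random families of such rectangles, and observe that a family may cover the square without containing a tiling. We show that a covering with $T$ shapes always contains disjoint rectangles that fill a fraction $cT^{-\gamma}$ of the square, with $\gamma<1$. The proof borrows the Garsia--Neveu stopping argument \cite{garsia}, dyadic chaining, and the Hardy--Littlewood maximal theorem.

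Sec.~\ref{sec:model} sets up the problem, and Sec.~\ref{sec:disc} reduces it to a covering problem. Sec.~\ref{sec:algo} describes \emph{BalSweep}, and Sec.~\ref{sec:analysis} states the main theorems. A numerical illustration and open questions follow in Secs.~\ref{sec:num} and \ref{sec:concl}. All proofs are collected in Sec.~\ref{sec:app}.

\section{Channel Model and Worst-Case Gain}
\label{sec:model}
\subsection{Channel Model}
We use the line-of-sight far-field model of \cite{holobeam}. The HMT has sides of $K_x\ge1$ and $K_y\ge1$ wavelengths, and $K=K_xK_y$. Its phase profile is linear, with slopes set by the phase-shifting parameters $\beta=(\beta_1,\beta_2)\in[-1,1]^2$. A user at elevation $\theta$ and azimuth $\phi$ has direction $\alpha=(\sin\theta\cos\phi,\sin\theta\sin\phi)$. The mean RSS equals $\sigma^2+G\,g(\alpha,\beta)$, where $\sigma^2$ is the noise power, $G$ is the peak signal power, and
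\begin{equation}
g(\alpha,\beta)=\sinc^2\!\big(\pi K_x(\alpha_1-\beta_1)\big)\,\sinc^2\!\big(\pi K_y(\alpha_2-\beta_2)\big),\qquad \sinc z=\frac{\sin z}{z}.
\end{equation}

\subsection{Worst-Case Gain}
A codebook is a finite set $\cC\subset[-1,1]^2$ of beams. We study
\begin{equation}
\Gamma(\cC)=\min_{\alpha\in[-1,1]^2}\max_{\beta\in\cC}g(\alpha,\beta),\qquad \Gamma^*(n)=\sup_{|\cC|\le n}\Gamma(\cC).
\end{equation}
Thus $G\,\Gamma(\cC)/\sigma^2$ is the best-beam signal-to-noise ratio that a sweep of $\cC$ guarantees to every user. For comparison, let $\Gamma^*_\delta(n)$ be the supremum of the gains that $n$ beams can guarantee outside a fraction $\delta$ of the square.

Throughout, $3\le n\le K$, $\log$ has base two, and
\begin{equation}
\label{eq:ell}
\ell=\log\big(2+\min\{n,\,K/n,\,K_x,\,K_y\}\big).
\end{equation}
For a square aperture and $n=K^b$ with fixed $0<b<1$, $\ell$ is of order $\log K$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

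\section{Discretizing with Few Beams}
\label{sec:disc}
In this section, we remove the oscillation of the side lobes and record two benchmarks.

\subsection{Reduction to a Covering Problem}
Rescale directions and beams to $a=(K_x\alpha_1,K_y\alpha_2)$ and $p=(K_x\beta_1,K_y\beta_2)$, which lie in $\Omega=[-K_x,K_x]\times[-K_y,K_y]$. We write $g(a,p)$ for the gain in these coordinates, and set
\[
D(a,p)=\br{a_1-p_1}\br{a_2-p_2},\qquad \br{z}=\max\{1,|z|\}.
\]
The \emph{triplet} of $p\in\Omega$ consists of $p^j=p+\frac j3(e_1,e_2)$, $j=0,1,2$, where $e_i=1$ if $p_i\le0$ and $e_i=-1$ otherwise. It lies in $\Omega$.

\begin{lem}
\label{lem:env}
For all $a,p\in\Omega$, we have $g(a,p)\le D(a,p)^{-2}$ and $\max_j g(a,p^j)\ge 11^{-4}D(a,p)^{-2}$.
\end{lem}
\begin{proof}
See Sec.~\ref{app:env}.
\end{proof}
Up to constant factors, guaranteeing the gain $\tau^{-2}$ is therefore the same as covering $\Omega$ by crosses $\{a:D(a,p)\le\tau\}$.

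\subsection{Two Benchmarks}
A \emph{lattice codebook of index $n$} is a set $(\beta^0+\Lambda)\cap[-1,1]^2$, where the lattice $\Lambda$ contains $2\mathbb{Z}^2$ with index $n$. It has at least $n$ beams. Examples are uniform grids, Fibonacci lattices, and the grid of \cite{holobeam} for integer $K_x,K_y$. The first benchmark is a form of the Davenport--Cassels theorem.

\begin{prop}
\label{prop:lattice}
Every lattice codebook of index $n$ has $\Gamma(\cC)\le14(n/K)^2$.
\end{prop}
\begin{proof}
See Sec.~\ref{app:lattice}.
\end{proof}

The second comes from the standard area and random covering arguments.

\begin{prop}
\label{prop:outage}
For each $0<\delta\le1/2$ there is $c_\delta>0$ such that $c_\delta(n/K)^2\ell^2\le\Gamma^*_\delta(n)\le C(n/K)^2\ell^2$.
\end{prop}
\begin{proof}
See Sec.~\ref{app:outage}.
\end{proof}

\section{Proposed Codebook}
\label{sec:algo}
\emph{BalSweep} divides $\Omega$ into equal panels and places the same pattern of beams in each.

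\subsection{The Base Pattern}
Divide a panel into $2^m\times2^m$ cells. For $x,y\in\{0,1\}^m$, let $(x,y)$ denote the cell in column $\sum_i x_i2^{i-1}$ and row $\sum_i y_i2^{m-i}$. For $0\le t\le m$, fixing $x_{t+1},\dots,x_m$ and $y_1,\dots,y_t$ specifies a block of $2^t\times2^{m-t}$ cells, which we call a \emph{tile}.

The $2^m$ cells $(w,w)$ form the Hammersley set, which meets every tile. This is more than we need, since it suffices to meet one of the $m+1$ tiles around each cell. Let $|w|$ be the Hamming weight of $w$, let $\bar w$ be its complement, and put $h=\lceil m/2\rceil$. Our pattern is
\begin{equation}
\label{eq:pattern}
\cP_m=\{(w,w):|w|=h\}\ \cup\ \{(w,\bar w):|w|=h-1\}.
\end{equation}
Its size is
\begin{equation}
\label{eq:Nm}
N_m=\binom{m+1}{h}\le\min\Big\{2^m,\frac{2^{m+1}}{\sqrt{m+1}}\Big\}.
\end{equation}

\begin{lem}
\label{lem:balance}
Every cell lies in a common tile with some cell of $\cP_m$.
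\end{lem}
\begin{proof}
See Sec.~\ref{app:balance}.
\end{proof}

\subsection{The Full Codebook}
Algorithm~\ref{algo} takes $m$ of order $\ell$, and uses as many panels as the budget permits.

\begin{algorithm}[h]
\caption{BalSweep}
\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $K_x$, $K_y$.
\STATE Set $\mu=\min\{n/3,K/n,K_x,K_y\}$, $m=\lfloor\frac12\log\mu\rfloor$ and $r=\lfloor n/(3N_m)\rfloor$.
\STATE Set $r_1=\min\{r,\lfloor2K_x/2^m\rfloor\}$ and $r_2=\lfloor r/r_1\rfloor$.
\STATE Divide $\Omega$ into $r_1\times r_2$ equal panels, and each panel into $2^m\times2^m$ equal cells.
\STATE In every panel, take the triplet of the centre of each cell of $\cP_m$.
\STATE \textbf{Output:} the beams $\beta=(p_1/K_x,p_2/K_y)$ for all points $p$ so obtained.
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{sec:analysis}
We now show that $\Gamma^*(n)$ is separated from both benchmarks by a power of $\ell$.

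\begin{thm}
\label{thm:ach}
BalSweep outputs a codebook $\cC$ of at most $n$ beams with $\Gamma(\cC)\ge c\,(n/K)^2\,\ell$.
\end{thm}
\begin{proof}
See Sec.~\ref{app:ach}.
\end{proof}

\begin{thm}
\label{thm:conv}
There is an absolute constant $\kappa>0$ such that $\Gamma^*(n)\le C\,(n/K)^2\,\ell^{2-\kappa}$.
\end{thm}
\begin{proof}
See Sec.~\ref{app:conv}.
\end{proof}

The proof finds a poorly served direction inside $[-\frac12,\frac12]^2$. Both theorems therefore remain true if $\alpha$ is restricted to the unit disc of physical directions. Letting the aperture grow gives a purely geometric statement.

\begin{cor}
\label{cor:geo}
Let $\varrho(n)$ be the infimum, over $n$-point sets $\cC\subset[-1,1]^2$, of $\max_{\alpha\in[-1,1]^2}\min_{\beta\in\cC}|\alpha_1-\beta_1||\alpha_2-\beta_2|$. For $n\ge3$,
\[
\frac{c}{n(\log n)^{1-\kappa/2}}\le\varrho(n)\le\frac{C}{n\sqrt{\log n}}.
\]
\end{cor}
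\begin{proof}
See Sec.~\ref{app:geo}.
\end{proof}

By Proposition~\ref{prop:outage}, a proof of Theorem~\ref{thm:conv} must use the fact that \emph{every} direction is covered. We order the tile shapes from tall to wide, and record when a direction becomes covered. This leads to the following structure.

\begin{defi}[Crossing instance]
Let $x,y$ be independent random variables with finitely many values. A crossing instance of length $T$ consists of sub-$\sigma$-fields $\cX_1\supset\dots\supset\cX_T$ of $\sigma(x)$ and $\cY_1\subset\dots\subset\cY_T$ of $\sigma(y)$, and $\{0,1\}$-valued variables $f_0,\dots,f_T$. We require $f_0=0$, $f_T=1$, and that $f_t$ is $\cX_{t+1}\vee\cY_t$-measurable for $0<t<T$. An index $t$ is a crossing if $f_{t-1}=0$ and $f_t=1$.
\end{defi}

A \emph{strategy} searches for a crossing by elimination. It holds an integer interval $[u,v]$, initially $[1,T]$, and observes
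\[
\cF_{u,v}=\cX_v\vee\cY_u .
\]
It then stops, or, if $u<v$, raises $u$ by one or lowers $v$ by one. Each move refines the observed $\sigma$-field, so earlier observations are never lost. A \emph{phase} is a maximal run of moves of the same kind. The best fixed index is a crossing with probability at least $1/T$. Adaptive elimination always improves on this bound by a power of $T$.

\begin{thm}
\label{thm:game}
There is an absolute constant $\gamma<1$ such that every crossing instance of length $T$ has a strategy with at most $2+3\log T$ phases that stops at a single index, and this index is a crossing with probability at least $cT^{-\gamma}$.
\end{thm}
\begin{proof}
See Sec.~\ref{app:game}.
\end{proof}

We obtain Theorem~\ref{thm:conv} with $\kappa=1-\gamma$. The value that our proof gives is about $10^{-74}$. The theorem thus shows that the area bound has the wrong order, but gives no useful numerical estimate.

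\section{Numerical Illustration}
\label{sec:num}
Table~\ref{tab} compares the exact sizes of $\cP_m$ and the Hammersley set, both of which have the property in Lemma~\ref{lem:balance}. The ratio is asymptotic to $\sqrt{\pi m/8}$. It grows slowly, and for the aperture $K_x=K_y=100$ simulated in \cite{holobeam} we have $\ell<7$. Our theorems are scaling laws, and we do not claim that \emph{BalSweep} beats a tuned lattice at that size.

\begin{table}[h]
\centering
\caption{Number of selected cells per panel}
\label{tab}
\begin{tabular}{l|rrrrrr}
$m$&2&4&8&12&16&20\\\hline
Hammersley set&4&16&256&4096&65536&1048576\\
Pattern $\cP_m$&3&10&126&1716&24310&352716\\
Ratio&1.33&1.60&2.03&2.39&2.70&2.97
\end{tabular}
\end{table}

\section{Conclusion and future work}
\label{sec:concl}
We studied the gain that a small set of phase-shifting parameters can guarantee in all directions. Side lobes improve the lattice law $(n/K)^2$ by a factor between $\ell$ and $\ell^{2-\kappa}$, and an explicit codebook attains the factor $\ell$. We have not closed the gap between these powers. The main open question is whether \emph{BalSweep} has the optimal order. A first step would be to decide whether Theorem~\ref{thm:game} holds for every $\gamma>1/2$. It would also be useful to have a converse for receivers that add up the energy of all the beams in a sweep.

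\section{Appendix}
\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:env}}
\label{app:env}
The first claim follows from $|\sinc(\pi z)|\le1/\br z$. For the second, fix a coordinate $i$. The three numbers $a_i-p_i^j$ are equally spaced modulo one, so at most one of them is at distance less than $1/6$ from an integer. Hence some $j$ has $|\sin(\pi(a_i-p_i^j))|\ge1/2$ for both $i=1,2$. Also $|a_i-p_i^j|\le\frac53\br{a_i-p_i}$. Therefore
\[
|\sinc(\pi(a_i-p_i^j))|\ge\frac{3}{10\pi\br{a_i-p_i}}\ge\frac1{11\br{a_i-p_i}} .
\]
Squaring and multiplying over $i$ gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:lattice}}
\label{app:lattice}
We follow the method of Cassels \cite{cassels}. The dual lattice $\Lambda^*$ has determinant $n/4$, lies in $\frac12\mathbb{Z}^2$, and contains $\xi^0=(n/2,0)$. Given $\xi^k$ with $\xi^k_1\ne0$, Minkowski's convex body theorem gives a nonzero $\xi^{k+1}\in\Lambda^*$ with
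\[
|\xi_1^{k+1}|\le|\xi_1^k|/4,\qquad|\xi_2^{k+1}|\le n/|\xi_1^k| .
\]
The sequence ends at some $\xi^L$ with $\xi_1^L=0$.

Let $\|\cdot\|$ denote the distance to the nearest integer. We find $z\in\mathbb{R}^2$ with $\|\xi^k\cdot z\|\ge1/3$ for all $k$. First choose $z_2$ so that this holds for $k=L$. For $k<L$, the admissible values of $z_1$ form closed intervals of length $1/(3|\xi_1^k|)$, repeated with period $1/|\xi_1^k|$. If $k+1<L$, each interval for $k+1$ has length at least $4/(3|\xi_1^k|)$, and so contains an interval for $k$. A nested choice gives $z_1$.

Let $d=z-\lambda$ with $\lambda\in\Lambda$. Then $|\xi_1^kd_1|+|\xi_2^kd_2|\ge1/3$ for all $k$. Take the least $k$ with $|\xi_1^kd_1|\le1/6$. Then $|\xi_2^kd_2|\ge1/6$, so $k\ge1$, and
\[
|d_1d_2|\ge\frac1{36|\xi_1^{k-1}\xi_2^k|}\ge\frac1{36n}.
\]
Choose $\alpha\in[-1,1]^2$ congruent to $\beta^0+z$ modulo $2\mathbb{Z}^2$. Every beam of the codebook has $g(\alpha,\beta)\le(36n/(\pi^2K))^2\le14(n/K)^2$. \qed

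\subsection{Proof of Proposition~\ref{prop:outage}}
\label{app:outage}
For $X,Y\ge1$ and $1\le\tau\le XY$, direct integration shows that $\{z\in[0,X]\times[0,Y]:\br{z_1}\br{z_2}\le\tau\}$ has area
\[
A(\tau;X,Y)=\tau\big(1+\ln\min\{X,Y,\tau,XY/\tau\}\big).
\]
So for $1\le\tau\le K$, a cross centred in $\Omega$ meets $\Omega$ in an area between $A(\tau;K_x,K_y)$ and $4A(\tau;2K_x,2K_y)$.

Suppose that $n$ beams give gain at least $\tau^{-2}$ on half of $\Omega$. We may assume $1\le\tau<K/n$. By Lemma~\ref{lem:env} their crosses cover an area of at least $2K$, so
\[
K/\tau\le2n\big(1+\ln\min\{2K_x,2K_y,K/n,4K/\tau\}\big).
\]
Keeping only the last entry of the minimum gives $K/\tau\le Cn^2$. Substituting this back gives $K/\tau\le Cn\ell$, which is the upper bound.

For the lower bound, put $\tau=BK/(n\ell)$ with $B\ge2$. If $\tau>K$, one triplet suffices, because $D\le4K$ on $\Omega\times\Omega$. Suppose that $\tau\le K$. Since $1\le\ell\le2\sqrt{K/n}$, we have $\tau\ge\sqrt{K/n}$ and $K/\tau\ge\max\{1,n/B\}$. Hence $A(\tau;K_x,K_y)\ge c\tau\ell/(1+\ln B)$. Take $\lfloor n/3\rfloor$ independent uniform points of $\Omega$. A given $a$ is missed by all their crosses with probability at most $\exp(-cB/(1+\ln B))$, which is at most $\delta$ for a suitable $B=B(\delta)$. Some choice of the points therefore misses a fraction at most $\delta$ of $\Omega$. Their triplets form the required codebook. \qed

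\subsection{Proof of Lemma~\ref{lem:balance}}
\label{app:balance}
Fix a cell $(x,y)$. The words $w^t=(y_1,\dots,y_t,x_{t+1},\dots,x_m)$, $0\le t\le m$, lead from $x$ to $y$, and their weight changes by at most one per step. If $h$ lies between $|x|$ and $|y|$, endpoints included, then $|w^t|=h$ for some $t$. The cell $(w^t,w^t)\in\cP_m$ agrees with $(x,y)$ in $x_{t+1},\dots,x_m$ and $y_1,\dots,y_t$, so the two share a tile.

Otherwise both weights are at most $h-1$, or both are at least $h+1$. In the first case $|x|\le h-1\le m-h+1\le|\bar y|$. In the second case $|\bar y|\le m-h-1\le h-1\le|x|$. In either case, one of the words $w=(\bar y_1,\dots,\bar y_t,x_{t+1},\dots,x_m)$ has weight $h-1$. Then $(w,\bar w)\in\cP_m$ shares a tile with $(x,y)$. \qed

\subsection{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}
Since $N_m\le2^m\le\mu\le n/3$, we have $r\ge1$. Let $R_1=\lfloor2K_x/2^m\rfloor$ and $R_2=\lfloor2K_y/2^m\rfloor$. Both are positive, and $R_1R_2\ge K/4^m\ge n\ge r$. Hence $1\le r_1\le R_1$ and $1\le r_2\le R_2$, so both sides of a cell are at least one. The codebook has at most $3r_1r_2N_m\le n$ beams, and $r_1r_2\ge r/2\ge n/(12N_m)$.

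By Lemma~\ref{lem:balance}, each $a\in\Omega$ shares a tile with a selected centre $p$. Both sides of the tile are at least one, so $D(a,p)$ is at most its area. By \eqref{eq:Nm},
\[
D(a,p)\le\frac{4K}{r_1r_22^m}\le\frac{48KN_m}{n2^m}\le\frac{96K}{n\sqrt{m+1}} .
\]
Finally, $\ell\le\log(5\mu)\le5(m+1)$, and Lemma~\ref{lem:env} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:game}}
\label{app:game}
Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. We first show that a process with small conditional upward increments is unlikely to rise far.

\begin{lem}
\label{lem:jump}
Let $W_0,\dots,W_L$ be adapted to a filtration $(\cH_t)$ on a finite probability space, and let $A>0$. Suppose that
\[
\E[(W_{t'}-W_{t-1})_+\mid\cH_t]\le A(t'-t+1)^{3/4}\qquad(1\le t\le t'\le L).
\]
Then $\E(W_L-W_0)_+^2\le160A^2L^{3/2}$.
\end{lem}
\begin{proof}
Let $b$ be the least number such that $\E\max_{s\le t\le s'}(W_t-W_s)\le bA(s'-s)^{3/4}$ for all $s<s'$. Fix $s<s'$ and put $l=s'-s$. For $z\ge0$, let $\rho$ be the first $t\in(s,s']$ with $W_t-W_s>z$, and let $\rho=\infty$ if there is none. Then
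\[
(W_{s'}-W_s-z)_+\le\mathbf{1}\{\rho<\infty\}(W_{s'}-W_{\rho-1})_+ .
\]
As $\{\rho=t\}\in\cH_t$, the expectation of the right side is at most $Al^{3/4}\Pr(\rho<\infty)$. Integrating over $z$ gives
\begin{equation}
\label{eq:second}
\E(W_{s'}-W_s)_+^2\le2bA^2l^{3/2}.
\end{equation}

Each interval $(s,t]\subset(s,s']$ is a disjoint union of intervals of the form $(s+i2^j,s+(i+1)2^j]$, with at most one for each $j$. For a given $j$, at most $l2^{-j}$ such intervals lie in $(s,s']$. Bound the largest positive increment over them by the square root of the sum of the squared positive increments, and apply \eqref{eq:second} to each. This gives
\[
\E\max_{s\le t\le s'}(W_t-W_s)\le\sum_{j\ge0:\,2^j\le l}\big(l2^{-j}\cdot2bA^22^{3j/2}\big)^{1/2}\le\frac{\sqrt{2b}}{1-2^{-1/4}}Al^{3/4}.
\]
By minimality, $b\le2(1-2^{-1/4})^{-2}<80$. The lemma now follows from \eqref{eq:second}.
\end{proof}

The next lemma is the main step.

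\begin{lem}
\label{lem:step}
There are absolute constants $\gamma\in[3/4,1)$ and $T_0$ with the following property. Every crossing instance of length $T\ge T_0$ has a strategy with at most three phases that always stops at an interval $[u,v]$ with $v-u+1\le T/2$, and satisfies
\begin{equation}
\label{eq:step}
\E\Big[(f_v-f_{u-1})_+\Big(\frac T{v-u+1}\Big)^\gamma\Big]\ge1 .
\end{equation}
\end{lem}
\begin{proof}
Put $k=3\cdot10^{35}$ and $\epsilon=1/(10k^2)$, and define $\gamma$ by $k^{1-\gamma}=1+\epsilon/2$. Let $t_i=\lfloor iT/k\rfloor$, and call $(t_{i-1},t_i]$ block $i$, for $1\le i\le k$. Choose $T_0$ so that, for $T\ge T_0$, the length $l$ of each block satisfies
\[
1\le l\le2T/k,\qquad (l/T)^\gamma\le(1+\epsilon)/k .
\]
Suppose that every strategy of the stated kind violates \eqref{eq:step}. We will estimate in two incompatible ways the probability that $f$ falls from $1$ to $0$ over the middle third of the indices.

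\emph{Step 1: Blocks have nearly equal conditional increments.}
Let $\Delta_i=f_{t_i}-f_{t_{i-1}}$. Any strategy with at most three phases that stops at a possibly random block $\hat\imath$ has
\begin{equation}
\label{eq:block}
\E(\Delta_{\hat\imath})_+\le(1+\epsilon)/k .
\end{equation}
Apply this to each fixed block. Since $\sum_i\Delta_i=1$, we get
\begin{equation}
\label{eq:neg}
\sum_i\E(\Delta_i)_-\le\epsilon,\qquad \E\Delta_i\ge1/k-\epsilon .
\end{equation}
For $i<j$, let $\cG_{ij}=\cF_{t_{i-1}+1,\,t_j}$, $d_{ij}=\E[\Delta_i\mid\cG_{ij}]$ and $d'_{ij}=\E[\Delta_j\mid\cG_{ij}]$. A strategy may move to $[t_{i-1}+1,t_j]$, and then to whichever of the blocks $i,j$ has the larger conditional mean. Thus \eqref{eq:block} gives $\E\max\{d_{ij},d'_{ij}\}\le(1+\epsilon)/k$. With \eqref{eq:neg}, this implies $\E|d_{ij}-d'_{ij}|\le4\epsilon$. As $|d_{ij}|\le1$,
\begin{equation}
\label{eq:corr}
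\E[d_{ij}d'_{ij}]\ge\E d_{ij}^2-4\epsilon\ge(1/k-\epsilon)^2-4\epsilon\ge\frac1{2k^2}.
\end{equation}

\emph{Step 2: Two variables and their compensators.}
Put $u^*=t_{k/3}+1$ and $v^*=t_{2k/3}$, and let
\[
Z=\E[f_{u^*-1}\mid\cF_{u^*,v^*}],\qquad Z'=\E[1-f_{v^*}\mid\cF_{u^*,v^*}].
\]
An atom of $\cF_{u^*,v^*}$ is a product set. On it, $f_{u^*-1}$ depends only on $x$, and $f_{v^*}$ depends only on $y$. They are therefore conditionally independent, and \eqref{eq:neg} gives
\begin{equation}
\label{eq:small}
\E[ZZ']=\Pr(f_{u^*-1}=1,\ f_{v^*}=0)\le\epsilon .
\end{equation}
Define
\[
\bar Z=\sum_{i\le k/3}\E[\Delta_i\mid\cF_{t_{i-1}+1,\,v^*}],\qquad
\bar Z'=\sum_{j>2k/3}\E[\Delta_j\mid\cF_{u^*,\,t_j}].
\]
On an atom of $\cG_{ij}$, term $i$ of $\bar Z$ depends only on $x$, and term $j$ of $\bar Z'$ depends only on $y$. Their conditional means are $d_{ij}$ and $d'_{ij}$. By \eqref{eq:corr},
\begin{equation}
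\label{eq:large}
\E[\bar Z\bar Z']=\sum_{i\le k/3}\ \sum_{j>2k/3}\E[d_{ij}d'_{ij}]\ge\frac1{18}.
\end{equation}
It remains to show that $Z$ is close to $\bar Z$, and $Z'$ to $\bar Z'$.

\emph{Step 3: There are no large jumps.}
For $0\le t<u^*$, let $Z_t=\E[f_t\mid\cX_{v^*}\vee\sigma(y)]$. By the independence of $x$ and $y$, this process is adapted to $\cH_t=\cF_{t,v^*}$, with $\cH_0$ trivial. It takes values in $[0,1]$, starts at $0$, and ends at $Z$.

Let $\rho$ be the first $t\in[1,u^*)$ for which some $t'\ge t$ in the block of $t$ satisfies
\begin{equation}
\label{eq:alarm}
\E[(Z_{t'}-Z_{t-1})_+\mid\cH_t]>k^{1/8}\Big(\frac{t'-t+1}T\Big)^{3/4}.
\end{equation}
Set $\rho=\infty$ if there is no such $t$. Consider the strategy that lowers $v$ to $v^*$, raises $u$ until $u=\rho$, and then lowers $v$ to the least such $t'$. If $\rho=\infty$, it keeps raising $u$ until $u=v^*$. By Jensen's inequality, \eqref{eq:alarm} implies the same inequality with $f$ in place of $Z$. As $\gamma\ge3/4$, the left side of \eqref{eq:step} for this strategy is at least $k^{1/8}\Pr(\rho<\infty)$. Hence $\Pr(\rho<\infty)\le k^{-1/8}$.

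Let $W_t=Z_t\mathbf{1}\{t<\rho\}$. On $\{t<\rho\}$ we have $W_{t-1}=Z_{t-1}$ and $W_{t'}\le Z_{t'}$, and \eqref{eq:alarm} fails. On $\{t\ge\rho\}$ we have $W_{t'}=0$. So Lemma~\ref{lem:jump} applies to $W$ on each block $i\le k/3$, with $A=k^{1/8}T^{-3/4}$. It gives
\[
\sum_{i\le k/3}\E(W_{t_i}-W_{t_{i-1}})_+^2\le\frac k3\cdot160\,k^{1/4}\Big(\frac2k\Big)^{3/2}\le169\,k^{-1/4}.
\]
Put $U_i=Z_{t_i}-Z_{t_{i-1}}$ for $i\le k/3$. The processes $W$ and $Z$ agree on $\{\rho=\infty\}$, so
\begin{equation}
\label{eq:maxjump}
\E\max_i(U_i)_+\le k^{-1/8}+13k^{-1/8}=14k^{-1/8}.
\end{equation}

\emph{Step 4: Conclusion.}
We have $Z-\bar Z=\sum_{i\le k/3}(U_i-\E[U_i\mid\cH_{t_{i-1}+1}])$. These are martingale differences, because $U_i$ is $\cH_{t_i}$-measurable. Since $|U_i|\le1$ and $\sum_iU_i\le1$,
\[
\sum_iU_i^2\le\max_i(U_i)_++2\sum_i(U_i)_- .
\]
Jensen's inequality and \eqref{eq:neg} give $\sum_i\E(U_i)_-\le\epsilon$. With \eqref{eq:maxjump},
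\[
\E(Z-\bar Z)^2\le\sum_i\E U_i^2\le14k^{-1/8}+2\epsilon\le40^{-2}.
\]
The definitions are symmetric under exchanging $x$ and $y$, reversing the order of the $\sigma$-fields and blocks, and replacing $f_t$ by $1-f_{T-t}$. Hence also $\E(Z'-\bar Z')^2\le40^{-2}$. As $0\le Z,Z'\le1$, the Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
\E[\bar Z\bar Z']\le\epsilon+\frac2{40}+\frac1{1600}<\frac1{18}.
\]
This contradicts \eqref{eq:large}.
\end{proof}

We now prove Theorem~\ref{thm:game} with $c=1/T_0$, by induction on $T$. If $T<T_0$, move in two phases to the index that is most likely to be a crossing. It is a crossing with probability at least $1/T$.

If $T\ge T_0$, run the strategy of Lemma~\ref{lem:step}. Suppose that it stops at $[u,v]$ on an atom $Q$ of $\cF_{u,v}$. As in Step 2, the event $Q'=Q\cap\{f_{u-1}=0,\ f_v=1\}$ is a product set. If it has positive probability, then $x$ and $y$ are independent given $Q'$, and under this conditional law $f_{u-1},\dots,f_v$ form a crossing instance of length $v-u+1\le T/2$. Continue on $Q$ with the strategy that the induction hypothesis gives for this instance. On atoms where $Q'$ has probability zero, keep moving in the current direction until one index remains. The combined strategy has at most $3+2+3\log(T/2)=2+3\log T$ phases. By \eqref{eq:step}, it finds a crossing with probability at least
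\[
\E\big[(f_v-f_{u-1})_+\,c\,(v-u+1)^{-\gamma}\big]\ge cT^{-\gamma}.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}
Let a codebook of at most $n$ beams have worst-case gain $\tau^{-2}>0$, so that $\tau\ge1$. By Lemma~\ref{lem:env}, each $a\in\Omega$ has a beam $p$ with $D(a,p)\le\tau$. We show that
\begin{equation}
\label{eq:goal}
\tau\ge cK/\big(n\ell^{(1+\gamma)/2}\big),
\end{equation}
which is the theorem with $\kappa=1-\gamma$. We may assume that $\tau<K/n$.

\emph{Step 1: Passing to tiles.}
Put $m_1=\lfloor\log K_x\rfloor$ and $m_2=\lfloor\log K_y\rfloor$. Translate the coordinates so that the grid
\[
\Omega'=\{0,\dots,2^{m_1}-1\}\times\{0,\dots,2^{m_2}-1\}
\]
corresponds to directions in $[-\frac12,\frac12]^2$. Replace every beam by a nearest point of $\Omega'$, and call the resulting set $S$. This at most doubles each coordinate distance to a grid point. So each $a\in\Omega'$ has some $p\in S$ with $D(a,p)\le4\tau$.

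Choose the integer $s$ with $16\tau\le2^s<32\tau$. If $s>m_1+m_2$, then $\tau\ge K/128$ and \eqref{eq:goal} holds. Otherwise, let a \emph{tile} be a product of dyadic intervals in $\Omega'$ with $2^s$ points. The number of shapes, and the number of tiles of each shape, are
\[
T=1+\min\{m_1,m_2,s,m_1+m_2-s\},\qquad M=2^{m_1+m_2-s}\ge\frac K{128\tau}.
\]
For an integer interval $J$, let $3J$ and $7J$ be the sets of integers within distance $|J|$ and $3|J|$ of $J$. For $R=I\times J$, put $3R=3I\times3J$. Call a tile $R$ \emph{lit} if $3R$ meets $S$.

The lit tiles cover $\Omega'$. Indeed, if $D(a,p)\le4\tau$, the integers $s_i=\lceil\log\br{a_i-p_i}\rceil$ satisfy $s_i\le m_i$ and $s_1+s_2\le s$. Increase them, keeping $s_i\le m_i$, until their sum is $s$. The $2^{s_1}\times2^{s_2}$ tile containing $a$ is then lit by $p$. Each point lights at most nine tiles of each shape, so
\begin{equation}
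\label{eq:trivial}
n\ge M/(9T).
\end{equation}
We will improve this to
\begin{equation}
\label{eq:count}
n\ge cMT^{-(1+\gamma)/2}.
\end{equation}
In view of \eqref{eq:trivial}, we may assume in doing so that $T$ exceeds a large absolute constant.

\emph{Step 2: Finding many disjoint lit tiles.}
Let $(x,y)$ be uniform on $\Omega'$. Number the shapes $1,\dots,T$ in increasing order of width. Let $\cX_t$ and $\cY_t$ be generated by the horizontal and vertical sides of the tiles of shape $t$, and let $\cX_{T+1}$ be trivial. For $0\le t\le T$, set $f_t(x,y)=1$ if, for every $x'$ in the $\cX_{t+1}$-atom of $x$, the point $(x',y)$ lies in a lit tile of shape at most $t$. Otherwise set $f_t(x,y)=0$. Then $f_0=0$, and $f_t$ is $\cX_{t+1}\vee\cY_t$-measurable. Also $f_T=1$, because all of $\Omega'$ is covered. So this is a crossing instance.

Suppose that $t$ is a crossing at $(x,y)$. Since $f_{t-1}=0$, there is an $x'$ in the $\cX_t$-atom of $x$ such that $(x',y)$ lies in no lit tile of shape less than $t$. Since $f_t=1$, this point lies in a lit tile of shape $t$. That tile also contains $(x,y)$.

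Apply Theorem~\ref{thm:game}. The atoms of $\cF_{u,v}$ are dyadic rectangles, and those of $\cF_{t,t}$ are the tiles of shape $t$. A phase that starts from an atom $Q=I\times J$ and raises $u$ splits $Q$ into rectangles $I\times J'$. Here $J'$ ranges over a partition $\cJ_Q$ of $J$ into dyadic intervals. A phase that lowers $v$ splits $I$ in the same way. Add two initial splits, one for each axis, that lead from $\Omega'$ to the atoms of $\cF_{1,T}$. We obtain a tree of rectangles of depth $P\le4+3\log T$, in which each node is split along one axis. Its leaves are $M$ tiles that partition $\Omega'$, and at least $cMT^{-\gamma}$ of them are lit.

\emph{Step 3: Discarding crowded leaves.}
One point may light many disjoint tiles, so we remove a few leaves. Put $\eta=(1-\gamma)/4$. Consider a node $Q=I\times J$ that is split along $J$; the other case is symmetric. Let $N_Q=\sum_{J'\in\cJ_Q}\mathbf{1}_{7J'}$. Call a point $(x,y)\in Q$, with $y\in J'\in\cJ_Q$, \emph{bad for $Q$} if
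\[
\operatorname{dist}(y,\mathbb{Z}\setminus J')\le|J'|/T^2\qquad\text{or}\qquad N_Q(y)>T^\eta .
\]
The first condition holds on a fraction at most $2/T^2$ of $Q$.

For the second, let $\varphi^*$ denote the uncentred Hardy--Littlewood maximal function of $\varphi\ge0$ on $\mathbb{Z}$. Put $q=2/\eta$ and $q'=q/(q-1)$. The maximal theorem states that $\|\varphi^*\|_{q'}\le C\|\varphi\|_{q'}$, where $C$ depends only on $q$ and hence is absolute. Therefore
\[
\sum_yN_Q(y)\varphi(y)\le7\sum_{J'\in\cJ_Q}\sum_{y\in J'}\varphi^*(y)\le C|J|^{1/q}\|\varphi\|_{q'} .
\]
By duality, $\sum_yN_Q(y)^q\le C|J|$. By Markov's inequality, the second condition holds on a fraction at most $C/T^2$ of $Q$.

Call a point \emph{good} if it is bad for no node that contains it, and call a leaf good if it contains a good point. At most $CPM/T^2$ leaves are not good. For large $T$, at least $cMT^{-\gamma}$ leaves are therefore both lit and good.

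\emph{Step 4: Each point lights few good leaves.}
Fix $p\in S$. One leaf contains $p$. Let $R=I_R\times J_R$ be any other good leaf with $p\in3R$, and let $Q$ be the deepest node containing both $p$ and $R$. There are at most $P$ possibilities for $Q$. Fix one, say $Q=I\times J$ split along $J$. Then $J_R\subset J'$ for some $J'\in\cJ_Q$ with $p_2\in3J'\setminus J'$.

A good point $(x,y)\in R$ has $|y-p_2|\le2|J_R|$. Since $p_2\notin J'$, this gives $|J'|/(2T^2)<|J_R|\le|J'|$. For a given $J'$, the leaf $R$ thus has one of at most $2+2\log T$ shapes, with at most nine possibilities for each shape.

Among the intervals $J'$ that arise in this way, take a shortest one, $J_0$, and a corresponding good point $(x_0,y_0)$. For each $J'$ that arises, we have $|y_0-p_2|\le2|J_0|\le2|J'|$ and $p_2\in3J'$, so $y_0\in7J'$. The number of these intervals is therefore at most $N_Q(y_0)\le T^\eta$.

In total, $p$ lights at most $1+9PT^\eta(2+2\log T)\le CT^{2\eta}$ good leaves. With Step 3, this gives $n\ge cMT^{-\gamma-2\eta}$, which is \eqref{eq:count}.

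\emph{Step 5: Comparing $T$ with $\ell$.}
We have $T\le1+\log M\le2\sqrt M$. So \eqref{eq:trivial} gives $M\le(18n)^2$, and hence $T\le1+2\log(18n)$. Also $T\le1+s\le6+\log(K/n)$ and $T\le1+\log\min\{K_x,K_y\}$. Thus $T\le C\ell$. Substituting this and $M\ge K/(128\tau)$ into \eqref{eq:count} proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:geo}}
\label{app:geo}
Fix $n$ and let $K_x=K_y\to\infty$. Then $D(a,p)/K$ converges uniformly to $|\alpha_1-\beta_1||\alpha_2-\beta_2|$. Lemma~\ref{lem:env} gives
\[
\varrho(n)\le\frac1{K\sqrt{\Gamma^*(n)}},\qquad
\varrho(n)+o(1)\ge\frac1{121K\sqrt{\Gamma^*(3n)}} .
\]
For large $K$, the values of $\ell$ for the budgets $n$ and $3n$ are $\log(2+n)$ and $\log(2+3n)$. Theorems~\ref{thm:ach} and \ref{thm:conv} now give the two bounds. \qed

\end{document}
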